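# Ranking the Nodes Suffices: Optimal and Learnable Testers for Node Coverage Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a node coverage game, a tester tries to visit as many of the $n$ nodes of a game graph as possible, while the software under test (SUT) tries to prevent this. The coverage that the tester can guarantee is NP-hard to compute. We ask how hard it is to *attain*. We show that every game graph has a ranking of its nodes with which a simple local rule is optimal from every initial node. The same ranking defines a memoryless random walk that attains the guarantee with probability arbitrarily close to one. We then show that the tester can dispense with computing the ranking. Over any number of separately scored test runs against any SUT, a polynomial-time tester falls short of the guarantee by at most $n-1$ times the guarantee in total. With unit gains, fewer than $n^2$ runs fall short at all. The factor $n-1$ cannot be improved to $O(n^{1-\delta})$ for any $\delta>0$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

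## 1 Introduction

When a system responds nondeterministically, the coverage of a test depends on the system as well as on the test inputs. Wang, Wu, Schewe, and Huang [12] model this situation as a *node coverage game* (*NC-game*). The tester (he) and the SUT (she) move a pebble through a finite graph with $n$ nodes, and the tester collects the gain of each node at most once. The most that he can ensure is the *maximal coverage guarantee* (*MCG*).

The main theorem of [12] states that deciding whether the MCG is at most a given number is NP-complete. Its proof gives a short description of an optimal strategy of the SUT. A test engineer, however, needs a strategy of the tester. In [12, Section 5.2], the coNP-completeness of the tester's problem is taken as a reason not to expect a comparably simple one.

That argument applies to descriptions whose quality can be *checked* efficiently. It leaves open whether an optimal tester can be small and fast, and whether he needs to solve the game in order to play it well. We answer both questions. Our main contributions are the following.

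- **A ranking suffices.** Sort the nodes by their MCG. Given this ranking, a local rule attains the MCG from every initial node within $O(n^3)$ moves (Theorem 1). It consults neither the gains nor the edges of the SUT. A memoryless random walk, strongly biased by the same ranking, attains the MCG with probability as close to one as desired (Theorem 2).
- **Optimal play can be learned.** Suppose that the game is played repeatedly and each run is scored separately. A polynomial-time tester can keep his total shortfall to at most $n-1$ times the MCG, whatever the SUT does (Theorem 3). With unit gains, he thus reaches an NP-hard optimum in all but fewer than $n^2$ runs, without being told its value. With gains in binary, he misses any *given* attainable target only polynomially often (Theorem 4).
- **These results are close to the limit.** The linear factor is optimal up to $n^{\delta}$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem 5). Under a standard cryptographic assumption, a deterministic tester cannot do without the target in Theorem 4 (Theorem 6).

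The reason behind the learning result is that the SUT cannot keep the coverage below the tester's estimate without showing him how she does it.

Section 2 discusses related work and Section 3 fixes notation. Section 4 treats rankings, Section 5 learning, and Section 6 the lower bounds. Three longer proofs are in the appendices.

## 2 Related work

Games have long been used to test nondeterministic systems; see Nachmanson et al. [11]. Our starting point is [12]. The offers of Section 3 are a slight generalization of its pseudo traps, and Lemma 1 is essentially its soundness argument for SUT witnesses.

Chatterjee, de Alfaro, and Majumdar [3] show that covering propositions, which may label several nodes each, is PSPACE-complete. They also treat games in which the tester can always force a return to the initial node. There it is optimal to keep forcing a visit to anything new, and their analysis uses a uniformly random tester. Cohen [4] likewise proposes testing for as long as some new state can be forced. We make no assumption about returning. Moves can then be irreversible, and the difficulty is to decide *which* new node to enter.

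Bose et al. [2] study generalized reachability games. When all singleton targets must be visited, the targets can be taken in a fixed order. Maximizing the number of visited singleton targets is an NC-game with gains in $\{0,1\}$. For this problem they give coNP-hardness and a PSPACE upper bound; membership in coNP follows from [12]. We know of no earlier polynomial-size, polynomial-time optimal tester for general NC-games, and of no learning result for them.

Several of our techniques come from elsewhere. Local label updates and potential arguments over repeated trials are borrowed from real-time search [8, 9]. There the objective is a shortest-path cost, which is easy to optimize in an explicit graph. Widely separated probabilities are familiar from concurrent reachability games [5]. The proof of Theorem 5 adapts the advice argument for student–teacher computations [10] (see [7] for recent results) and a covering gadget from [3].

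## 3 Preliminaries

We write $[i,j]$ for the integers from $i$ to $j$. For a function $f$ into $\mathbb N$ and a finite set $X$, we let $f[X]=\max_{x\in X}f(x)$, with $f[\emptyset]=0$.

**Definition 1.** *(NC-game [12]) A game graph $G=\langle V_1,V_2,E,\nu\rangle$ is a finite directed graph on $V=V_1\uplus V_2$ with a gain function $\nu:V\to\mathbb N$. Every node has a successor. The tester chooses the successor at nodes of $V_1$, and the SUT at nodes of $V_2$. An NC-game consists of $G$ and an initial node $r$.* ∎

We let $n=|V|$ and $\nu(S)=\sum_{v\in S}\nu(v)$. Gains are written in binary, and *unit gains* means $\nu\equiv1$. A *play* is an infinite path. For a play or play prefix $\phi$, we write $[\![\phi]\!]$ for its set of nodes and $\nu(\phi)=\nu([\![\phi]\!])$ for its gain. Strategies may depend on the whole history. The MCG from $v$ is
$$\mathsf{mcg}(v)=\max_{\sigma_1}\min_{\sigma_2}\nu(\mathsf{play}(v,\sigma_1,\sigma_2)),$$
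where $\sigma_1$ and $\sigma_2$ range over the deterministic strategies of the tester and the SUT.

**Definition 2.** *(Offers) A pair $(Q,X)$ of node sets with $Q\neq\emptyset$ is an offer if every tester node in $Q$ has all its successors in $Q\cup X$, and every SUT node in $Q$ has some successor in $Q\cup X$.* ∎

**Lemma 1.** *If $(Q,X)$ is an offer and $u\in Q$, then $\mathsf{mcg}(u)\le\nu(Q)+\mathsf{mcg}[X]$.*

*Proof.* Fix a tester strategy. The SUT keeps the pebble in $Q\cup X$ until it is first in $X$. If this never happens, the gain is at most $\nu(Q)$. If it happens at $x$, all earlier nodes lie in $Q$. Against the continuation of the tester's strategy, she then has a response that gains him at most $\mathsf{mcg}(x)$ from $x$ on. ∎

## 4 Optimal testing from a ranking

A *ranking* is a bijection $\rho:V\to[1,n]$. It is *compatible* with $f:V\to\mathbb N$ if $\rho(x)\le\rho(y)$ implies $f(x)\le f(y)$. Algorithm 1 turns a ranking into a tester. After it stops, the play may be continued arbitrarily.

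---

**Algorithm 1** $\mathsf{Walk}(\rho,r)$

1. Set $\lambda(v):=n\cdot\rho(v)$ for all $v\in V$, and set $u:=r$.
2. While all labels $\lambda(v)$ are positive, repeat steps 3 and 4.
3. If $u\in V_1$, move to a successor $w$ with the largest label. Otherwise, let $w$ be the successor chosen by the SUT.
4. Set $\lambda(u):=\min\{\lambda(u),\lambda(w)-1\}$, and then $u:=w$.

---

**Theorem 1.** *Let $\rho$ be compatible with $\mathsf{mcg}$. From every node $r$ and against every SUT, $\mathsf{Walk}(\rho,r)$ stops after at most $n^2(n+1)$ moves with gain at least $\mathsf{mcg}(r)$.*

For example, take three tester nodes with unit gains and edges $r\to a$, $a\to r$, $r\to b$, and $b\to b$. Then $\mathsf{mcg}(r)=\mathsf{mcg}(a)=3$ and $\mathsf{mcg}(b)=1$. Always moving to the successor with the highest MCG misses $b$, while moving to an arbitrary new node may miss $a$. Algorithm 1 circles through $r$ and $a$ until their labels have worn down, and then leaves for $b$.

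We first isolate a property of plays that implies optimality, and then show that Algorithm 1 enforces it.

### 4.1 Greedy play prefixes

Fix a ranking $\rho$. For $p\in[0,n]$, let $V_{\le p}=\{x\mid\rho(x)\le p\}$. We call $Q$ *$p$-closed* if $(Q,V_{\le p})$ is an offer. A $p$-closed set is $p'$-closed for all $p'\ge p$. The $0$-closed sets are the nonempty tester traps of [12].

**Definition 3.** *(Greedy prefixes) Let $w_1,\dots,w_k$ be the nodes of a finite play prefix in the order of their first visits, and let $S_i=\{w_1,\dots,w_i\}$. The prefix is $\rho$-greedy if*

- **(G1)** *for every $i\in[2,k]$, some subset of $S_{i-1}$ is $\rho(w_i)$-closed, and*
- **(G2)** *some subset of $S_k$ is $0$-closed.* ∎

Informally, a new node is entered only when, from some visited node, the tester could not have insisted on a better rank.

**Lemma 2.** *Let $\phi$ be a $\rho$-greedy prefix starting at $r$. There are offers $(Q_1,X_1),\dots,(Q_m,X_m)$ and nodes $u_j\in Q_j$ such that the $Q_j$ are pairwise disjoint subsets of $[\![\phi]\!]$ and, whenever $\rho$ is compatible with $f$,*
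$$\sum_{j=1}^m\bigl(f(u_j)-\nu(Q_j)-f[X_j]\bigr)\ \ge\ f(r)-\nu(\phi).\tag{1}$$

*Proof.* Let $Q_1$ be the set given by (G2), and let $X_1=\emptyset$. Given $Q_j$, let $u_j=w_i$ be its node with the least index $i$. If $i=1$, stop with $m=j$. Otherwise, let $Q_{j+1}\subseteq S_{i-1}$ be the set given by (G1), and let $X_{j+1}=V_{\le\rho(u_j)}$.

Every index in $Q_{j+1}$ is smaller than every index in $Q_1,\dots,Q_j$. Hence the sets are disjoint, and the construction ends with $u_m=r$. Compatibility gives $f[X_{j+1}]=f(u_j)$, and $f[X_1]=0$. The sum in (1) therefore telescopes to $f(r)-\sum_j\nu(Q_j)\ge f(r)-\nu(\phi)$. ∎

We call the triples $(u_j,Q_j,X_j)$ the *chain* of $\phi$.

**Corollary 1.** *If $\rho$ is compatible with $\mathsf{mcg}$, every $\rho$-greedy prefix from $r$ has gain at least $\mathsf{mcg}(r)$.*

*Proof.* For $f=\mathsf{mcg}$, no summand in (1) is positive, by Lemma 1. ∎

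### 4.2 Algorithm 1 is greedy

**Lemma 3.** *For every ranking $\rho$ and every SUT, $\mathsf{Walk}(\rho,r)$ stops after at most $n^2(n+1)$ moves and produces a $\rho$-greedy prefix. A chain of this prefix can be computed in polynomial time without knowing the edges of the SUT.*

*Proof.* Labels never increase and never become negative. Their initial sum is $\Lambda=n^2(n+1)/2$. Let $\Phi$ be the sum of the labels of all nodes except the current one. A move from $u$ to $w\ne u$ removes $\lambda(w)$ from $\Phi$ and adds at most $\lambda(w)-1$. A move along a self-loop leaves $\Phi$ unchanged and lowers a label. There are thus at most $\Lambda$ moves of each kind.

Call a node *lowered* if its label is below its initial value. Lowered nodes have been visited. Every lowered node $x$ satisfies the following invariant.

> If $x\in V_1$, all successors $z$ of $x$ have $\lambda(z)\le\lambda(x)+1$. If $x\in V_2$, some successor does.

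Indeed, this holds just after the latest decrease of $\lambda(x)$, and decreases of other labels preserve it.

*Claim. If at some moment a node $y$ has $\rho(y)>p$ and $\lambda(y)\le np$, then some set of lowered nodes is $p$-closed.*

There are at most $n-1$ nodes other than $y$, so some integer $g\in[np+1,np+n]$ is not the label of any node. Let
$$Q=\{x\mid\rho(x)>p,\ \lambda(x)<g\}.$$
This set contains $y$. Its nodes are lowered, because their initial labels were at least $n(p+1)\ge g$. If $x\in Q$ and $\lambda(z)\le\lambda(x)+1$, then $\lambda(z)\le g$, and hence $\lambda(z)<g$. Thus $z\in Q\cup V_{\le p}$. By the invariant, $Q$ is $p$-closed, which proves the claim.

For (G1), suppose that the pebble is about to move from $u$ to a new node $w$, and let $p=\rho(w)$. If $u\in V_2$, or if all successors of $u$ lie in $V_{\le p}$, then $\{u\}$ is $p$-closed. Otherwise $u$ is a tester node with a successor $y$ of rank greater than $p$. As the tester chose $w$, we have $\lambda(y)\le\lambda(w)=np$, and the claim applies.

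For (G2), some label is $0$ when the algorithm stops, so the claim applies with $p=0$. All the sets used are determined by the ranking, the labels, and the moves of the tester, which gives the last assertion. ∎

Theorem 1 follows from Lemma 3 and Corollary 1.

### 4.3 Trading memory for randomness

Algorithm 1 stores $O(n\log n)$ bits. A deterministic tester may need $\Omega(n)$ bits.

**Proposition 1.** *For every $m\geq 1$ there is an NC-game with $4m+1$ nodes and gains in $\{0,1\}$ in which every optimal deterministic finite-state tester has at least $2^m$ states.*

*Proof.* For $i\in[1,m]$, an SUT node $d_i$ and a tester node $t_i$ both have the successors $x_i$ and $\bar x_i$. These literal nodes have gain $1$ and lead to $d_{i+1}$. The SUT node $d_{m+1}$ has the successors $t_1,\dots,t_m$. All other gains are $0$, and $r=d_1$. The tester can gain $m+1$ by choosing the unvisited literal at the first $t_i$ that is reached.

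The state $s$ that he holds at $d_{m+1}$ determines his choice at each $t_i$, and thus an assignment $\alpha_s$. With fewer than $2^m$ states, some assignment $A$ is the complement of no $\alpha_s$. The SUT follows $A$ at $d_1,\dots,d_m$. At $d_{m+1}$ she picks an $i$ on which $\alpha_s$ agrees with $A$. The gain is then $m$. ∎

A randomized tester needs no memory at all, if a small probability of failure is allowed. For $\delta\in(0,1)$, define
$$\omega_n=1,\qquad\omega_{p-1}=\frac{\delta}{n^2}\Bigl(\frac{\omega_p}{n}\Bigr)^{n+1}.$$

**Theorem 2.** *Let $\rho$ be compatible with $\mathsf{mcg}$, and let the tester always choose a successor $w$ with probability proportional to $\omega_{\rho(w)}$. From every node $r$ and against every SUT, the play has gain at least $\mathsf{mcg}(r)$ with probability at least $1-\delta$.*

**Lemma 4.** *Let $p\ge1$, and let $S\subseteq V$ have no $(p-1)$-closed subset. From every node of $S$, the tester can force the pebble out of $S$ within $|S|$ moves, in such a way that every node entered has rank at least $p$.*

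*Proof.* Let $F_0=\emptyset$ and $A_i=(F_i\cup(V\setminus S))\setminus V_{\le p-1}$. Let $F_{i+1}$ consist of the tester nodes of $S$ with a successor in $A_i$ and the SUT nodes of $S$ with all successors in $A_i$. From $F_i$, the tester succeeds within $i$ moves. The sets $F_i$ increase and are stable from $i=|S|$ on. Let $Q=S\setminus F_{|S|}$. The complement of $A_{|S|}$ is $Q\cup V_{\le p-1}$, so $Q$ would be $(p-1)$-closed if it were nonempty. ∎

*Proof of Theorem 2.* Divide the play into phases, each ending when a new node is entered. Consider a phase whose visited set $S$ has no $0$-closed subset. Let $p\ge1$ be least such that $S$ has a $p$-closed subset. It exists because $S$ is $n$-closed.

Each tester move prescribed by Lemma 4 has probability at least $\omega_p/n$. After any history within the phase, the phase therefore ends in the next $n$ moves with probability at least $q=(\omega_p/n)^n$. Its expected length is at most $n/q$.

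Lemma 4 also shows that no SUT node in $S$ has a successor of rank below $p$, and that every tester node in $S$ has a successor of rank at least $p$. Hence each move of the phase enters a node of rank below $p$ with conditional probability at most $n\omega_{p-1}/\omega_p$. The probability that this happens during the phase is at most
$$\frac nq\cdot\frac{n\omega_{p-1}}{\omega_p}=\frac\delta n.$$
If it does not happen, the new node satisfies (G1).

There are at most $n$ such phases, each ends almost surely, and $V$ is $0$-closed. So (G2) eventually holds almost surely, and the prefix up to that moment is greedy with probability at least $1-\delta$. Corollary 1 completes the proof. ∎

The three-node example shows that no memoryless tester achieves $\delta=0$ in general. The weights $\omega_p$ can be doubly exponentially small, so Theorem 2 gives no polynomial bound on the test length. If short tests matter, a tester who knows the graph and the ranking can follow Lemma 4 deterministically in each phase. He then attains the MCG within $n(n-1)/2$ moves.

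## 5 Learning to attain the guarantee

We now withhold the ranking. The tester performs a sequence of *runs*. Each run is a play prefix from $r$, ended when he chooses. He keeps his memory between runs. The SUT is computationally unbounded and may change her behavior at any time.

Each run is scored separately, as when successive builds of a system are tested against one model. This differs from the restarts of [12], where coverage accumulates. The *shortfall* of a run $\phi$ is $\max\{0,\mathsf{mcg}(r)-\nu(\phi)\}$, and the run is *deficient* if its shortfall is positive. A tester is *efficient* if he completes the first $t$ runs in time polynomial in $t$ and the size of his input.

### 5.1 Bounding the total shortfall

Algorithm 2 maintains an optimistic estimate $f$ of $\mathsf{mcg}$.

---

**Algorithm 2** Learning a ranking

1. Set $f(v):=\nu(V)$ for all $v\in V$. Repeat steps 2 and 3 for each run.
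2. Choose a ranking $\rho$ compatible with $f$. Execute $\mathsf{Walk}(\rho,r)$ and compute the chain $(u_j,Q_j,X_j)_j$ of the run.
3. Simultaneously for all $j$, set $f(u_j):=\min\{f(u_j),\ \nu(Q_j)+f[X_j]\}$.

---

**Theorem 3.** *Algorithm 2 is efficient and does not need to know the edges of the SUT. Against every SUT, its total shortfall over all runs is at most $(n-1)\cdot\mathsf{mcg}(r)$. In particular:*

1. *With unit gains, at most $n(n-1)$ runs are deficient.*
2. *With arbitrary gains, $\mathsf{mcg}(r)>0$, and $\varepsilon>0$, at most $(n-1)/\varepsilon$ runs gain $(1-\varepsilon)\,\mathsf{mcg}(r)$ or less.*

*Proof.* The first sentence follows from Lemma 3. Initially $f\ge\mathsf{mcg}$, and step 3 preserves this inequality by Lemma 1.

Let $T=\mathsf{mcg}(r)$ and $\bar f=\min\{f,T\}$. Then $\bar f(r)=T$ at all times. The potential $\Psi=\sum_v\bar f(v)$ starts at $nT$, never increases, and never falls below $T$.

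Consider a run $\phi$, with truncated estimates $\bar f$ before it and $\bar f'$ after it. Step 3 gives $\bar f'(u_j)\le\nu(Q_j)+\bar f[X_j]$. The ranking used is also compatible with $\bar f$, and the nodes $u_j$ are distinct. By (1), $\Psi$ decreases by at least
$$\sum_j\bigl(\bar f(u_j)-\nu(Q_j)-\bar f[X_j]\bigr)\ \ge\ T-\nu(\phi).$$
The shortfalls therefore sum to at most $nT-T$. Both consequences follow, using $T\le n$ for the first. ∎

There is no conflict with NP-hardness. The estimate $f(r)$ need not converge to $\mathsf{mcg}(r)$, because the SUT may keep her best strategy hidden. If she does, the tester's coverage is high anyway.

The result depends on covering *nodes*. Suppose that an efficient deterministic tester for the proposition coverage games of [3] had at most $p$ deficient runs, for a polynomial $p$. The value of such a game would be below $\theta$ exactly if some sequence of SUT moves kept his first $p+1$ runs below $\theta$. This would give $\mathrm{NP}=\mathrm{PSPACE}$.

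### 5.2 Large gains and a given target

With gains in binary, Theorem 3 allows exponentially many runs with a relatively tiny shortfall. This can be avoided when a coverage target is specified.

**Theorem 4.** *There is an efficient deterministic tester who, given an NC-game and an integer $\theta\ge2$, has at most $O(n^4\log^2\theta)$ runs with gain below $\theta$ against any SUT. He may stop testing, but does so only if $\mathsf{mcg}(r)<\theta$.*

The tester restricts his estimates to a small grid of values, so that they cannot decrease in many small steps. When the grid is too coarse to support the target, he refines it. Each refinement advances a binary search for the true value of some node, although he does not know which. The proof is in Appendix A.

## 6 Limits of learning

Both lower bounds hold even when the tester is given the entire game.

**Theorem 5.** *Fix $\alpha,\delta\in(0,1)$. Suppose that an efficient, possibly randomized, tester has an expected number of $O(n^{1-\delta})$ runs with gain at most $\alpha\cdot\mathsf{mcg}(r)$, in every NC-game with unit gains and against every SUT. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

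Taking $\alpha=1/2$ shows that a total shortfall of $O(n^{1-\delta})\cdot\mathsf{mcg}(r)$ has the same consequence. The proof, in Appendix B, hides one good subgame among many poor ones.

The second bound uses the following assumption, with security against polynomial-size circuits. It follows from the decisional linear assumption [6].

**Assumption ZK.** *There are perfectly binding, computationally hiding commitments. There are also non-interactive proofs for NP, with a common reference string, that are perfectly complete, perfectly sound, and computationally zero-knowledge for polynomially many statements.*

**Theorem 6.** *Under Assumption ZK, no efficient deterministic tester who is given only the game keeps the number of deficient runs polynomial in the size of the game, for all NC-games with gains in binary and all SUTs.*

Here the SUT reveals a long sequence of slightly better strategies without revealing where the sequence ends. The proof is in Appendix C.

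## 7 Conclusion

The hardness of NC-games concerns computing and certifying the guarantee. An optimal tester is described by one ranking of the nodes, and over repeated runs an efficient tester comes within a bounded total shortfall without solving the game. Our results are theoretical, and we have not evaluated the algorithms experimentally. One quantitative gap remains. With unit gains, an efficient tester can keep the number of deficient runs below $n^2$, while Theorem 5 only excludes $O(n^{1-\delta})$.

# APPENDICES

## A Proof of Theorem 4

The tester keeps a grid $L\subseteq[0,\theta]$, initially $\{0,\theta\}$, and a set $H$ of chain triples, initially empty. For $\ell\in L\setminus\{\theta\}$, let $\ell^+$ be the next element of $L$. A function $g$ *satisfies* $H$ if
$$g(u)\le\nu(Q)+g[X]\quad\text{for all }(u,Q,X)\in H.$$
The zero function satisfies $H$, and so does the pointwise maximum of two functions that do. Hence there is a greatest function $f:V\to L$ satisfying $H$. To compute it, start from the constant $\theta$ and repeatedly lower the left-hand side of a violated inequality by one grid step. The current function always dominates $f$, and at most $n|L|$ steps occur.

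Let $R=n\lceil\log_2\theta\rceil$. The tester repeatedly computes $f$ and acts as follows.

- If $f(r)=\theta$, he executes $\mathsf{Walk}$ with a ranking compatible with $f$. If the run gains less than $\theta$, he adds its chain to $H$.
- If $f(r)<\theta$ and fewer than $R$ refinements have been made, he *refines* the grid. That is, he simultaneously inserts $\lfloor(f(v)+f(v)^+)/2\rfloor$ for all $v$ with $f(v)<\theta$.
- Otherwise he stops.

We always have $|L|\le2+nR$, so the tester is efficient. By (1), the chain of a run with gain below $\theta$ contains a triple that $f$ violates. After such a run, $f$ decreases at some node and increases at none. With a fixed grid, this happens at most $n|L|$ times. The total number of such runs is thus at most $(R+1)\,n\,(2+nR)=O(n^4\log^2\theta)$.

It remains to show that he does not stop when $\mathsf{mcg}(r)\ge\theta$. In that case, let $g=\min\{\mathsf{mcg},\theta\}$. Then $g(r)=\theta$, and $g$ satisfies $H$ by Lemma 1.

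**Lemma 5.** *If $f(r)<\theta$, then some node $v$ has $f(v)<g(v)<f(v)^+$.*

*Proof.* The set $D=\{v\mid f(v)<g(v)\}$ contains $r$. Assume that $g(v)\ge f(v)^+$ for all $v\in D$. Let $\ell$ be the least value of $f$ on $D$. Obtain $f'$ from $f$ by raising to $\ell^+$ every $v\in D$ with $f(v)=\ell$.

Consider $(u,Q,X)\in H$. If $u$ was not raised, its inequality still holds. If $u$ was raised and $X$ meets $D$, then $f'[X]\ge\ell^+=f'(u)$. If $u$ was raised and $X$ avoids $D$, then
$$f'(u)\le g(u)\le\nu(Q)+g[X]\le\nu(Q)+f'[X].$$
So $f'$ satisfies $H$, contradicting the maximality of $f$. ∎

Charge each refinement to a node $v$ given by Lemma 5. The refinement bisects the grid interval that contains $g(v)$ in its interior. After at most $\lceil\log_2\theta\rceil$ charges, $g(v)$ belongs to $L$ and $v$ cannot be charged again. After $R$ refinements, all values of $g$ therefore lie in $L$. From then on $f\ge g$, so $f(r)=\theta$ and the tester never stops. ∎

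## B Proof of Theorem 5

We use the following result [1]. For every constant $K$, given a set cover instance and an integer $k\ge1$, it is NP-hard to distinguish *yes-instances*, which have a cover of size at most $k$, from *no-instances*, whose covers all have size greater than $Kk$. Fix $K\ge2/\alpha$.

We may assume that an instance of length $\ell$ has at most $\ell$ elements and at most $\ell$ sets, that every element lies in a set, and that $k\le\ell$. It suffices to construct a polynomial-size circuit for each pair $(\ell,k)$.

**The games.** Let $N=\ell+2$. The *component* of an instance has a tester node called its hub, an SUT node for each element, and a path of $N$ nodes for each set. The hub leads to every element. An element leads to the start of the path of each set containing it. Every path leads back to the hub.

For a tuple of $M$ instances, add an initial tester node $r$ that leads to the $M$ hubs. This game has $n\le MN^2$ nodes, all with unit gain. Each run enters at most one component.

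If the SUT follows a cover of size at most $k$ in the component entered, the gain is at most $2+\ell+Nk\le2Nk$. If some component belongs to a no-instance, then $\mathsf{mcg}(r)>KNk$, since the tester can enter it and go through all elements. In that case, a run with gain at most $2Nk$ has gain at most $\alpha\cdot\mathsf{mcg}(r)$. Choose an even $M$, polynomial in $\ell$, for which the assumed bound $O((MN^2)^{1-\delta})$ is at most $M/16$.

**The advice.** Fix a cover of size at most $k$ for every yes-instance, together with a memoryless SUT strategy that follows it. A *context* $\Gamma$ consists of a position $i\in[1,M]$ and yes-instances, with their strategies, at all other positions. Put an instance $I$ at position $i$. Let $P_\Gamma(I)$ be the probability that the tester avoids component $i$ in his first $M/2$ runs when the SUT uses the given strategies elsewhere. We can sample this event in polynomial time without a cover for $I$, by aborting as soon as component $i$ is entered.

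If $I$ is a no-instance, then $P_\Gamma(I)\cdot M/2\le M/16$. Thus $P_\Gamma(I)\le1/8$ for every $\Gamma$.

Now let $Y$ be a nonempty set of yes-instances. Draw all $M$ instances uniformly from $Y$ and draw $i$ uniformly, all independently. The game does not depend on $i$, and $M/2$ runs enter at most $M/2$ components. Component $i$ is therefore avoided with probability at least $1/2$. By averaging, there is a context $\Gamma$ for which the mean of $P_\Gamma$ over $Y$ is at least $1/2$. At least a third of the instances in $Y$ then have $P_\Gamma(I)\ge1/4$.

Start with the set of all yes-instances, remove those just found, and repeat. This yields $O(\ell)$ contexts such that every yes-instance has $P_\Gamma(I)\ge1/4$ for one of them. By repeated sampling, we can distinguish yes-instances from no-instances with error below $2^{-\ell}$. Some choice of the random bits then works for all instances, and fixing it gives the circuit. ∎

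## C Proof of Theorem 6

Let $\kappa$ be the security parameter, $K=2^\kappa$, and $B=K(K+1)$.

**A hidden threshold.** For $\tau\in[0,K-1]$, generate a commitment to $\tau$ and a reference string. Let the circuit $C(s,\pi)$, for $s\in[0,K-1]$, check that $\pi$ is a valid proof of the statement "$s$ is at most the committed number". Its size is bounded by a fixed polynomial in $\kappa$. Assumption ZK gives two properties.

1. $C(s,\cdot)$ is satisfiable exactly if $s\le\tau$. For such $s$, the generator can produce an accepted proof $\pi_s$.
2. Let $t\le\tau$ be polynomially bounded. The tuple $(C,\pi_0,\dots,\pi_t)$ generated with threshold $\tau$ is computationally indistinguishable from the one generated with threshold $t$.

For the second property, replace the reference string and proofs by simulated ones, change the committed number, and return to real proofs.

**Leaves.** Let $h:[0,K-1]\to[0,B]$ be nonincreasing and computable in polynomial time. Write a CNF formula whose satisfying assignments encode, with auxiliary variables, a pair $(s,\pi)$ accepted by $C$ and the binary digits of $h(s)$. We pad all formulas used below to the same number $N$ of variables.

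The *leaf* for $h$ is the satisfiability game of [12, Section 5.1] for this formula. The SUT passes through the variables in order and visits one literal of each. The tester then chooses a clause. The SUT moves to one of its literals, and the pass resumes from there.

Give every literal gain $B+1$, with an additional $2^j$ for the positive literal of digit $j$ of $h(s)$. All other nodes of the leaf have gain $0$. Let $D=N(B+1)$. The leaf has two properties.

- Knowing $\pi_s$, the SUT can efficiently hold the gain to $D+h(s)$, by staying within the corresponding satisfying assignment.
- The tester can gain at least $D+h(\tau)$, by going through all clauses. If her first pass satisfies the formula, it encodes some $s\le\tau$, and $h(s)\ge h(\tau)$. Otherwise he forces an additional literal and gains more than $D+B$.

**The game.** The play passes through stages $i=\kappa-1,\dots,0$. At stage $i$, the SUT chooses a digit. Digit $1$ leads to the next stage through a node of gain $K2^i$. Digit $0$ leads to a tester node, from which he may continue to the next stage or enter a leaf $Y_i$. A leaf $Z$ follows stage $0$. All other stage nodes have gain $0$.

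Let $s_{>i}$ denote $s$ with its binary digits $0,\dots,i$ cleared. The functions of the leaves $Z$ and $Y_i$ are
$$h_Z(s)=B-(K+1)s,\qquad h_i(s)=B-(K+1)s_{>i}-2^i.$$
They are nonincreasing with values in $[0,B]$. The game is computed from $C$ and $\kappa$ alone, and its size is polynomial in $\kappa$.

We claim that
$$\mathsf{mcg}(r)\ge D+B-\tau.\tag{2}$$
Suppose that the SUT's digits first differ from those of $\tau$ at a stage $i$ where she chooses $0$. The tester enters $Y_i$ and gains at least
$$K\tau_{>i}+D+h_i(\tau)=D+B-\tau_{>i}-2^i\ge D+B-\tau.$$
In all other cases he continues to $Z$. Her digits then spell some $s\ge\tau$, and he gains at least $Ks+D+h_Z(\tau)\ge D+B-\tau$. This proves (2).

**The SUT.** She keeps a counter $t$, initially $0$, and spells $t$ in each run. Call a run a *stall* if it does not enter $Z$.

If the tester enters $Y_i$, then digit $i$ of $t$ is $0$. She uses $\pi_t$, and the gain is at most $D+B-t_{>i}-2^i<D+B-t$. If he ends the run before reaching a leaf, the gain is at most $Kt<D+B-t$. By (2), every stall with $t=\tau$ is deficient.

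If he enters $Z$ and $t<\tau$, she uses $\pi_{t+1}$ and then increments her counter. The gain is at most
$$Kt+D+h_Z(t+1)=D+B-t-K-1<D+B-\tau,$$
so this run is deficient too. If he enters $Z$ and $t=\tau$, she uses $\pi_t$.

**The distinguisher.** Suppose that an efficient deterministic tester has at most $p=p(\kappa)$ deficient runs in each of these games, for a polynomial $p$. Let $\kappa$ be large enough that $p+1<K$. Let $E_t$ be the event that the counter reaches $t$ with at most $p$ stalls at each smaller value, and that the next $p+1$ runs are all stalls.

With threshold $p+1$, one of $E_0,\dots,E_p$ must occur, since otherwise $p+1$ deficient runs enter $Z$. Hence some $E_t$ with $t\le p$ has probability at least $1/(p+1)$. With threshold $t$, the same event has probability $0$, since its last $p+1$ stalls would be deficient.

Whether $E_t$ occurs can be decided from $(C,\pi_0,\dots,\pi_t)$ by simulating at most $(p+1)^2$ runs. This gives a polynomial-size distinguisher with advantage at least $1/(p+1)$, contradicting the second property of the hidden threshold. ∎
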